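# THE OPTIMAL VARIANCE OF FINITE MIXTURES IN RARE-EVENT SIMULATION FOR EXPONENTIAL INTEGRALS OF SMOOTH GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu and Xu estimate the probability that the exponential integral of a Gaussian field on $R^d$ exceeds $e^b$ by sampling from a finite Gaussian mixture. We determine, up to constant factors, the smallest relative second moment achievable with $K$ Gaussian components, whenever $K$ is at least a fixed positive power of $b$. The field is assumed to be homogeneous and infinitely differentiable, with constant mean and a spectral density bounded below on some ball. The lower bound allows arbitrary means and covariances, and also covers log-concave and Student components. In particular, order $b^d$ components are necessary and sufficient for bounded relative error, and $b^{o(1)}$ components force a superpolynomial number of replicates.

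## 1 INTRODUCTION

Let $f$ be a homogeneous Gaussian random field on $R^d$ with mean zero and variance one, let $T\subset R^d$ be compact, and fix $\sigma>0$. The event and the probability of interest are

$$A_b=\Big\{\int_Te^{\sigma f(t)}dt>e^b\Big\},\qquad w(b)=P(A_b),\qquad b\to\infty. \tag{1}$$

A constant mean can be absorbed into $b$.

Asymptotic formulas for $w(b)$ are due to Liu (2012). Liu and Xu (2012) prove that an importance sampler which raises the mean of the field at a random grid point is weakly efficient. Their sampling law is a mixture of about $b^{(2+\varepsilon)d}$ Gaussian laws. Liu and Xu (2014) obtain a polynomial-time algorithm from a non-Gaussian change of measure involving two derivatives of the field. For suprema, see Adler, Blanchet, and Liu (2012). These works analyze particular samplers and do not say what the best mixture of a given size can achieve.

In the general theory, mixtures over dominating points go back to Sadowsky and Bucklew (1990), and Glasserman and Wang (1997) show what can go wrong when such a point is missed. For an event with one dominating point, Li et al. (2026) find the exact growth of the variance of a mean shift. They, and Wang, Katsevich, and Tong (2026), improve on it with proposals that follow the curved boundary of the event. Ma, Wu, and Yang (2024) bound the number of components needed to approximate Gaussian location mixtures, with the component variance held fixed. The event (1) has a curved $d$-dimensional family of most likely paths. A component with free covariance can stretch along this family, so counting dominating points does not settle the question.

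We show that, under the conditions of Section 2.2 and for $K\ge b^\theta$ with $\theta>0$ fixed, the best relative second moment is of order

$$\max\{1,\min(b,\,b^2K^{-2/d})\}\ \prod_{j\ge2}\max\{1,\,bK^{-j/d}\}^{\binom{j+d-1}{j}}. \tag{2}$$

The first factor arises because the conditional law lies in a thin spherical shell. The factor with index $j$ is the cost of covering the $j$th-order bending of the family of likely paths by convex sets. To our knowledge, no lower bound for arbitrary Gaussian mixtures was previously available for (1).

Section 2 states the results and the optimal sampler, Section 3 gives an example, and Section 4 contains the proofs.

## 2 MAIN RESULTS

### 2.1 On Mixture Importance Sampling

All laws are defined on $\Omega=C^\infty(R^d)$. A sampling law $Q$ gives the estimator $L_b=1_{A_b}\,dP/dQ$, with relative second moment

$$V(Q)=E^QL_b^2/w(b)^2 .$$

We set $V(Q)=\infty$ if the restriction of $P$ to $A_b$ is not absolutely continuous with respect to $Q$. The estimator is *strongly efficient* if $V(Q)$ stays bounded as $b\to\infty$.

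**Definition 1** A law on $\Omega$ is *unimodal* if its image under every continuous linear map into a Euclidean space either is carried by an affine hyperplane, or has a density $g$ for which all sets $\{g>\lambda\}$ are convex.

Gaussian and Student laws are unimodal. So are all log-concave laws (Borell 1975), including Gaussian laws conditioned on convex sets.

Let $V_K(b)$ be the infimum of $V(Q)$ over mixtures of at most $K$ unimodal laws. Let $V_K^G(b)\ge V_K(b)$ be the infimum over mixtures of at most $K$ Gaussian laws. Weights and components may depend on $b$ in any way.

### 2.2 The Lower Bound

The following conditions are in force throughout. Write $C(s-t)=Cov(f(s),f(t))$.

- **C1** The field $f$ is homogeneous with mean zero, variance one and infinitely differentiable paths. The Hessian of $C$ at the origin is $-I$.
- **C2** The spectral measure of $f$ dominates a positive multiple of Lebesgue measure on some ball.
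- **C3** The set $T$ is compact with nonempty interior.

Condition C2 holds whenever $C$ is integrable, since the spectral density is then continuous. Let $m_j=\binom{j+d-1}{j}$ be the number of monomials of degree $j$ in $d$ variables, and put

$$\Psi_n(x,\delta)=\max\{1,\min(x,x^2\delta^2)\}\prod_{j=2}^n\max\{1,x\delta^j\}^{m_j}.$$

When $K\ge b^{d/(n+1)}$, the quantity $\Psi_n(b,K^{-1/d})$ equals (2).

**Theorem 2** Assume C1–C3, and fix an integer $n\ge1$ and $\varepsilon\in(0,1)$. There are constants $\kappa,b_0$ with the following property. For all $b\ge b_0$, all $K\ge1$ and every mixture $Q$ of $K$ unimodal laws, some event $B$ satisfies

$$P(B\mid A_b)\ge1-\varepsilon,\qquad Q(B)\le\kappa/\Psi_n(b,K^{-1/d}). \tag{3}$$

By the Cauchy–Schwarz inequality, (3) gives

$$V(Q)\ge(1-\varepsilon)^2\,\Psi_n(b,K^{-1/d})/\kappa .$$

A large variance does not by itself force a large sample (Chatterjee and Diaconis 2018), but (3) does. Let $Z_b$ be the average of $N\le\varepsilon\Psi_n(b,K^{-1/d})/\kappa$ copies of $L_b$. With probability at least $1-\varepsilon$, no replicate falls in $B$. The contribution of the replicates outside $B$ has mean at most $\varepsilon w(b)$. Hence $Z_b<w(b)/2$ with probability at least $1-3\varepsilon$.

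### 2.3 The Algorithm

Following Liu and Xu (2012), let $u\sim b/\sigma$ be the large solution of

$$(2\pi/\sigma u)^{d/2}e^{\sigma u}=e^b. \tag{4}$$

Fix a closed cube $U\supset T$.

**Algorithm 3** The inputs are $n\ge1$ and $\delta\in[1/u,1]$. Put $\delta_j=2^j\delta$, and let $J\ge0$ be the first index with $\delta_J\ge u^{-1/2}$.

1. Draw $j\in\{0,\dots,J\}$ with probability proportional to $2^{-j}$.
2. Draw $s$ uniformly from a fixed $\delta_j$-net in $U$ with $O(\delta_j^{-d})$ points.
3. If $j<J$, draw $f(s)\sim N(u,u^2\delta_j^4)$ and $\nabla f(s)\sim N(0,u^2\delta_j^2I)$ independently. Complete the field by its conditional law under $P$.
4. If $j=J$, draw a field from $P$ and independent standard normal variables $\zeta_\alpha$. Add to the field the function
$$t\mapsto uC(s-t)+u\sum_{1\le|\alpha|\le n}\delta_J^{|\alpha|}\zeta_\alpha\,(\partial^\alpha C)(s-t).$$
5. Output $1_{A_b}\,dP/dQ$, where $Q$ is the law of the resulting field.

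The law $Q$ is a mixture of $O(\delta^{-d})$ Gaussian laws, each equivalent to $P$. The coarser scales act as defensive components in the sense of Hesterberg (1995).

**Theorem 4** Assume C1–C3 and fix $n\ge1$. There are constants $\kappa,\kappa_1,b_0$ such that, for $b\ge b_0$ and $K\ge b^{d/(n+1)}$, Algorithm 3 with $\delta=\kappa_1\max(K^{-1/d},1/u)$ uses at most $K$ components and satisfies

$$V(Q)\le\kappa\,\Psi_n(b,K^{-1/d}).$$

Together, the two theorems identify the optimum.

**Corollary 5** Assume C1–C3. For each $\theta>0$ and large $b$, both $V_K(b)$ and $V^G_K(b)$ are within constant factors of (2), uniformly in $K\ge b^\theta$. The following statements hold for $V_K$ and equally for $V_K^G$, where $K=K(b)$ in (i)–(iii).

- (i) $V_K(b)=O(1)$ if and only if $\liminf K/b^d>0$.
- (ii) $V_K(b)=O(b)$ if and only if $\liminf K/b^{d/2}>0$.
- (iii) $V_K(b)=b^{O(1)}$ if and only if $\liminf\log K/\log b>0$.
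- (iv) $\inf_KK\,V_K(b)$ is of order $b^{\min(d,\,1+d/2)}$.

The product in (iv) is the total cost when every replicate evaluates all $K$ terms of the likelihood ratio at unit cost each. For $d\ge3$, the cheapest mixtures in this sense are not strongly efficient.

The next result shows that shifting the mean alone cannot bring the second moment below order $b$, even with infinitely many components.

**Proposition 6** Assume C1–C3 and fix $\varepsilon\in(0,1)$. There is a constant $\kappa$ such that, for large $b$, some event $B$ with $P(B\mid A_b)\ge1-\varepsilon$ satisfies $Q(B)\le\kappa/b$ for every mixture $Q$ of translates of $P$. In particular, the change of measure of Liu and Xu (2012) is not strongly efficient.

**Remark 7** In an implementation, $A_b$ is replaced by an event $A_b'$ defined by a Riemann sum. Suppose that $P(A_b\triangle A_b')\le\varepsilon w(b)$. Then (3) gives $P(A_b'\cap B)\ge(1-2\varepsilon)w(b)$ and $P(A_b'\setminus B)\le2\varepsilon w(b)$, so the lower bounds on variance and sample size persist for small $\varepsilon$. They apply to log-concave mixtures on the grid, because completing the field by its conditional law under $P$ preserves both log-concavity and the likelihood ratio. In Algorithm 3, the likelihood ratio involves finitely many values and derivatives of $f$, and using $A_b'$ changes $Z_b$ by at most $\varepsilon w(b)$ in $L^1$.

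**Remark 8** Theorem 2 concerns finite unimodal mixtures and is not a lower bound for all algorithms. Fields of finite smoothness and nonconstant means are not treated here.

## 3 AN EXAMPLE

The covariance $C(t)=e^{-|t|^2/2}$ satisfies C1 and C2. For $d=1$ it is a rescaling of the numerical example of Liu and Xu (2012). Table 1 evaluates (2).

Table 1: Order of the optimal relative second moment with $K$ components.

| | $K=b^d$ | $K=b^{d/2}$ | $K=b^{d/3}$ | $K=b^{d/4}$ |
|---|---|---|---|---|
| $d=1$ | $1$ | $b$ | $b^{4/3}$ | $b^{7/4}$ |
| $d=2$ | $1$ | $b$ | $b^{2}$ | $b^{7/2}$ |
| $d=3$ | $1$ | $b$ | $b^{3}$ | $b^{13/2}$ |

By Proposition 6, Algorithm 3 with $b^{d/2}$ components does at least as well, up to a constant, as any number of mean shifts.

## 4 PROOF OF THE MAIN RESULTS

Throughout, $u$ is large. The constants $c,\kappa$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the field, on $T$ and $\sigma$, and on fixed parameters such as $n$ and $\varepsilon$. They never depend on $b$, $K$, $\delta$, the sampling law or the sample path. Multiplying either argument of $\Psi_n$ by a constant changes it by a bounded factor.

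Condition C2 implies that $C(s)<1$ for $s\ne0$, and that the derivatives $\partial^\alpha f(s)$ at any one point are linearly independent. Thus $1-C(s)\asymp|s|^2$ on $U-U$. Since $1-C(s)=|s|^2/2+O(|s|^4)$, Laplace's method gives

$$\int_Oe^{-\sigma v(1-C(s))}ds=(2\pi/\sigma v)^{d/2}(1+O(1/v)),\qquad v\to\infty, \tag{5}$$

for every fixed neighborhood $O\subset U-U$ of the origin.

We begin with four lemmas. The first describes $A_b$. Its estimate of $w(b)$ is a weak form of the asymptotics of Liu (2012).

Fix an integer $m\ge2$, and let $\|h\|=\max_{|\alpha|\le m}\sup_U|\partial^\alpha h|$. For $t\in U$ put

$$g_t=f-f(t)C(\cdot-t),\qquad \xi_t=1+\|g_t\|,\qquad z_t=u(f(t)-u).$$

Then $g_t(t)=0$, and $g_t$ is independent of $z_t$ under $P$. Let $\Gamma=U\cap u^{-1}\mathbb Z^d$, so that $|\Gamma|\asymp u^d$.

**Lemma 9** We have $w(b)\asymp u^{d-1}e^{-u^2/2}$. There is a constant $\kappa_0$ such that the events $E_t=\{z_t\ge-\kappa_0\xi_t^{3/2}\}$, $t\in\Gamma$, cover $A_b$. For every fixed $\lambda\ge0$,

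$$E\big[e^{\lambda\xi_t^{3/2}+|z_t|/2};E_t\big]\lesssim u^{-1}e^{-u^2/2}. \tag{6}$$

*Proof.* The density of $z_t$ is at most $u^{-1}e^{-u^2/2}e^{-z}$, and $\int_{-a}^\infty e^{-z+|z|/2}dz\le3e^{3a/2}$ for $a\ge0$. Also $\xi_t\lesssim1+\|f\|$, which has Gaussian tails by Fernique's theorem. Independence now gives (6).

For the covering, take a path in $A_b$. Let $\tau$ maximize $f$ on $U$, put $x=f(\tau)$, and choose $t\in\Gamma$ with $|t-\tau|\lesssim1/u$. By (1) and (4), $x\ge u-\kappa\log u>0$. We have

$$f(t)=\frac{x-g_t(\tau)}{C(\tau-t)},\qquad |g_t(\tau)|\lesssim\xi_t/u,\qquad 0\le1-C(\tau-t)\lesssim u^{-2}.$$

Therefore $f(t)\ge x-\kappa\xi_t/u$, and it suffices to prove $u(u-x)\le\kappa\xi_t^{3/2}$. This is clear if $x\ge u$ or $\xi_t\ge u^{3/4}$.

In the remaining case, $|f(t)-x|\lesssim\xi_t/u$. The identity

$$g_\tau=g_t+(f(t)-x)C(\cdot-t)+x\,\big(C(\cdot-t)-C(\cdot-\tau)\big)$$

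then gives $\|g_\tau\|\lesssim\xi_t$. Since $\tau$ is a maximizer and $U$ is convex, $\nabla g_\tau(\tau)\cdot(s-\tau)=\nabla f(\tau)\cdot(s-\tau)\le0$ for $s\in U$. Taylor's formula yields

$$f(s)\le x-v\,(1-C(s-\tau)),\qquad v=x-\kappa\xi_t\in[u/2,u].$$

Integrating and using (4) and (5), we get

$$\sigma(u-x)\le\tfrac d2\log(u/v)+O(1/u)\lesssim(u-x+\xi_t)/u .$$

Hence $u-x\lesssim\xi_t/u$. This proves the covering and, with (6), the upper bound on $w(b)$.

For the lower bound, fix $R_0$ with $P(\xi_t\le R_0)\ge1/2$ for all $t\in U$. For $t$ in a fixed closed ball in the interior of $T$, let

$$E_t'=\{\xi_t\le R_0,\ \lambda\le z_t\le\lambda+1\}.$$

On this event,

$$f(s)\ge f(t)-(f(t)+\kappa)(1-C(s-t))+\nabla g_t(t)\cdot(s-t).$$

Integrate $e^{\sigma f}$ over a small ball of fixed radius centered at $t$. By symmetry, the linear term can only increase the integral. By (5), the integral is at least $e^{b+\sigma\lambda/u}(1-\kappa/u)$, with $\kappa$ independent of $\lambda$. So $E_t'\subset A_b$ for a large fixed $\lambda$, and $P(E_t')\gtrsim u^{-1}e^{-u^2/2}$.

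On $E_t'\cap E_s'$ we have $-1/u\le f(s)-f(t)\le-cu|s-t|^2+\kappa|s-t|$, which forces $|s-t|\lesssim1/u$. We can therefore choose order $u^d$ disjoint events $E_t'$. ∎

For a fixed $R\ge1$, define

$$H_t=\{\xi_t\le R,\ |z_t|\le R\},\qquad H=\bigcup_{t\in\Gamma}H_t .$$

Lemma 9 and Markov's inequality give $P(A_b\setminus H)\lesssim e^{-R/2}w(b)$, with a constant independent of $R$. We fix $R$ so that

$$P(A_b\setminus H)\le\varepsilon w(b)/2. \tag{7}$$

On $H_t$ we have $\|f-uC(\cdot-t)\|\lesssim1$.

The second lemma says that a single component can serve only boundedly many small regions of $U$.

**Lemma 10** Fix an integer $a\ge1$, and put $L=2a+2$ and $\rho=u^{-1/(4L)}$. For every unimodal law $G$, the set $\{t\in\Gamma:G(H_t)\ge u^{-a}\}$ is covered by fewer than $L$ balls of radius $\rho$ with centers in $\Gamma$.

*Proof.* Otherwise the set contains points $t_1,\dots,t_L$ at mutual distances at least $\rho$. We first bound the matrix $\Sigma=(C(t_i-t_j))$ from below.

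Take a smooth bump function $\psi\ge0$ supported in the ball of C2, with support so small that $\chi(t)=\int e^{i\omega\cdot t}\psi(\omega)d\omega$ has no zero on $U$. For a polynomial $\pi$ we have $\pi(t)\chi(t)=\int e^{i\omega\cdot t}\pi(i\partial)\psi(\omega)d\omega$. If $\pi$ has degree less than $L$ and bounded coefficients, the Cauchy–Schwarz inequality and C2 give

$$\Big|\sum_jx_j\pi(t_j)\chi(t_j)\Big|^2\lesssim x^\top\Sigma x,\qquad x\in R^L .$$

The choice $\pi(t)=\prod_{j\ne k}(t-t_j)\cdot(t_k-t_j)/|t_k-t_j|$ yields $\rho^{2L}x_k^2\lesssim x^\top\Sigma x$ for each $k$. Hence $(u\Sigma)^{-1}$ has norm $O(u^{-1/2})$.

Let $X$ consist of the first $L-1$ coordinates of $(u\Sigma)^{-1}(f(t_1),\dots,f(t_L))^\top$. On $H_{t_i}$, the vector $X$ lies within $\kappa u^{-1/2}$ of the $i$th vertex of the standard simplex in $R^{L-1}$. So the law of $X$ under $G$ gives mass at least $u^{-a}$ to each of $L$ small balls.

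No hyperplane meets all these balls, so this law has a density with convex superlevel sets. Each ball contains a point where the density exceeds $cu^{(L-1)/2-a}=cu^{1/2}$. The same bound holds on the convex hull of these points, whose volume is bounded below. This is impossible for a probability density when $u$ is large. ∎

The third lemma is a nonconcentration inequality of the kind associated with Oberlin's affine curvature condition (Oberlin 2003; Gressman 2019). We claim no novelty for it, but include a direct proof. Put

$$q(d,k)=\sum_{|\alpha|\le k}\alpha_1=\frac1d\sum_{j=1}^kjm_j .$$

**Lemma 11** Let $F\subset R^d$ be a bounded Borel set of positive measure. Let $\Delta_k(F)$ be the supremum of $|\det(h_i^\alpha)_{i,\,|\alpha|\le k}|$ over choices of $\binom{k+d}{d}$ points $h_i\in F$. Then

$$\Delta_k(F)\ge c_{d,k}\,mes(F)^{q(d,k)} .$$

*Proof.* The case $k=0$ is trivial. For $d=1$, choose the points one at a time at mutual distances $\gtrsim mes(F)$, and use the Vandermonde formula.

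Now let $d\ge2$ and $k\ge1$, write $q=q(d,k)$, and use induction on $d$. Let $F_x\subset R^{d-1}$ be the slice of $F$ with first coordinate $x$. Let $\varphi$ be the decreasing rearrangement of $x\mapsto mes(F_x)$, and let $a_*$ be the measure of $\{x:mes(F_x)>0\}$.

Fix $a\in(0,a_*)$. Choose $x_0,\dots,x_{k-1}$ at mutual distances $\gtrsim a$, with $mes(F_{x_j})\ge\varphi(a)$. Then choose $x_k$ with a nonempty slice, at distance $\gtrsim a_*$ from all of them. In each $F_{x_j}$, choose points that attain $\Delta_{k-j}(F_{x_j})$ within a factor two.

Replace each monomial $x^jy^\beta$, where $|\beta|\le k-j$, by $y^\beta\prod_{i<j}(x-x_i)$. This preserves the determinant and makes the matrix block triangular. The differences $x_j-x_i$ occur $\sum_{|\alpha|\le k}\alpha_1=q$ times in the product of the diagonal blocks' determinants, and exactly $k$ of these occurrences involve $x_k$. Also $\sum_jq(d-1,k-j)=\sum_{|\alpha|\le k}\alpha_2=q$. Thus

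$$\Delta_k(F)\gtrsim a^{q-k}a_*^k\,\varphi(a)^q .$$

It follows that

$$mes(F)=\int_0^{a_*}\varphi(a)\,da\lesssim\Delta_k(F)^{1/q}a_*^{-k/q}\int_0^{a_*}a^{k/q-1}da\lesssim\Delta_k(F)^{1/q}.\qquad∎$$

The last lemma is the geometric source of (2). Fix $p\ge n$ and $r\ge1$. Let $\gamma:R^d\to R^D$ be a fixed invertible linear image of the map $h\mapsto(h^\alpha)_{|\alpha|\le p}$. Define a tube and its intersection with a spherical shell:

$$\mathcal T_r=\{y:|y-u\gamma(h)|\le r\text{ for some }|h|\le1\},\qquad S=\{y\in\mathcal T_r:\ \big||y|^2-u^2\big|\le r\}.$$

**Lemma 12** Let $0<\delta\le1$. Every convex set $W\subset R^D$ with $mes(W\cap S)\ge u^{d-1}\delta^d$ satisfies

$$mes(W)\gtrsim\Psi_n(u,\delta)\,mes(W\cap S).$$

*Proof.* We may assume that $W$ is closed and has finite volume, hence is compact. We may also assume that $u\delta$ exceeds a large constant, since otherwise $\Psi_n(u,\delta)\lesssim1$. On the unit ball, $\gamma$ is bi-Lipschitz with bounded second derivatives.

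*Step 1: from the shell to the tube.* We claim that, for a constant $r'$,

$$mes(W\cap\mathcal T_{r'})\gtrsim\min(u,u^2\delta^2)\,mes(W\cap S). \tag{8}$$

For $\ell\ge1$, the part of $\mathcal T_r$ in a ball of radius $\ell$ is covered by $O(\ell^d)$ balls of bounded radius. Each of these meets the shell in volume $O(1/u)$. Fix $y_0\in W\cap S$ and put $\ell_0=cu\delta$ with $c$ small. Then at least half the volume of $W\cap S$ lies at distance at least $\ell_0$ from $y_0$. We may assume that $\ell_0\ge4r$.

For a unit vector $e$, let $I_e=\{x\ge\ell_0:y_0+xe\in W\cap S\}$. Every $x\in I_e$ satisfies

$$x\,|x+2\langle y_0,e\rangle|=\big||y_0+xe|^2-|y_0|^2\big|\le2r .$$

Suppose that $I_e$ contains a point $\ell$. By the display, all its points lie within distance one of $\ell$, and then in an interval of length $O(1/\ell)$. Thus

$$\int_{I_e}x^{D-1}dx\lesssim\ell^{D-2}. \tag{9}$$

Let $h$ and $h_0$ be parameters of $y=y_0+\ell e$ and $y_0$ in the definition of $\mathcal T_r$. Then $|h-h_0|\lesssim\ell/u$. For $0\le\lambda\le\min(1/2,u/\ell^2)$, the point $(1-\lambda)y+\lambda y_0$ belongs to $W$. Its distance from $u\gamma((1-\lambda)h+\lambda h_0)$ is at most $r+O(u\lambda|h-h_0|^2)$, which is bounded by a constant $r'$.

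So the radial integral of $W\cap\mathcal T_{r'}$ along this ray is at least $c\,\ell^{D-2}\min(\ell^2,u)$. Comparing with (9) and integrating over $e$ proves (8).

*Step 2: from the tube to the convex set.* For $1\le k\le n$, put $d_k=m_1+\dots+m_k$ and $q=q(d,k)\ge1$. We claim that

$$mes(W)\gtrsim u^{d_k}\big(u^{-d}mes(W\cap\mathcal T_{r'})\big)^q. \tag{10}$$

Put $r''=r'+1$ and $F=\{|h|\le1:dist(u\gamma(h),W)\le r''\}$. Let $v_*\lesssim1$ be the supremum of $mes(W\cap O)$ over balls $O$ of radius $r''$. Each point of $\mathcal T_{r'}$ is within $r''$ of $u\gamma(h)$ for a set of $h$ in the unit ball of measure $\gtrsim u^{-d}$. Fubini's theorem gives

$$u^{-d}mes(W\cap\mathcal T_{r'})\lesssim v_*\,mes(F). \tag{11}$$

Take a maximal set $y_1,\dots,y_M\in W$ with mutual distances greater than $2r''$. For any ball $O$ of radius $r''$, the sets $\frac12(y_i+W\cap O)$ are disjoint subsets of $W$. Hence $mes(W)\gtrsim Mv_*$.

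The closed $r''$-neighborhood of $W$ is convex, contains $u\gamma(F)$, and is covered by $M$ balls of radius $3r''$. Apply the fixed linear map that sends $\gamma(h)$ to $(h^\alpha)_{1\le|\alpha|\le k}\in R^{d_k}$. The image of the neighborhood has volume $O(M)$. By Lemma 11, it contains a simplex of volume $\gtrsim u^{d_k}mes(F)^q$. Therefore

$$mes(W)\gtrsim u^{d_k}v_*\,mes(F)^q\gtrsim u^{d_k}\big(v_*\,mes(F)\big)^q,$$

and (11) gives (10).

*Step 3: conclusion.* If $n=1$ or $u\delta^2\le1$, the lemma follows from (8). Otherwise let $k\le n$ be the largest index with $u\delta^k>1$, and put $v=mes(W\cap\mathcal T_{r'})$. By (8), $v\gtrsim u\,mes(W\cap S)\ge(u\delta)^d$. Since $m_1=d$, (10) gives

$$mes(W)\gtrsim v\,u^{d_k-d}\delta^{d(q-1)}=v\prod_{j=2}^k(u\delta^j)^{m_j}\gtrsim\Psi_n(u,\delta)\,mes(W\cap S).\qquad∎$$

### 4.1 Proof of Theorem 2

Put $a=d+1+\sum_{j=2}^nm_j$, so that $u^{d-a}\le1/\Psi_n(u,\delta)$ for all $\delta\le1$. Take $L$ and $\rho$ from Lemma 10. Set $p=8L\ge n$, so that $\rho^p=u^{-2}$. Use $m=p+1$ in the norm, and then fix $R$ as in (7).

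We first map the events $H_t$ into the set $S$. Let $\Lambda$ be the covariance matrix of $(\partial^\alpha f(s))_{|\alpha|\le p}$. It is invertible and does not depend on $s$. Define

$$Y_s=\Lambda^{-1/2}(\partial^\alpha f(s))_{|\alpha|\le p},\qquad\gamma(h)=\Lambda^{1/2}(h^\alpha/\alpha!)_{|\alpha|\le p}.$$

Under $P$, the vector $Y_s$ is standard normal. For $s\in U$ and $t=s+h\in U$ with $|h|\le\rho$, Taylor's formula gives, for every path,

$$|f(t)-\langle\gamma(h),Y_s\rangle|\lesssim u^{-2}\|f\|. \tag{12}$$

Taking moments under $P$, we obtain $|\gamma(h)|^2=1+O(u^{-2})$ and $E[f(t)Y_s]=\gamma(h)+O(u^{-2})$. The last expectation is the value of the linear map $Y_s$ at the path $C(\cdot-t)$.

On $H_t$ we therefore have $|Y_s-u\gamma(h)|\lesssim1$. On the same event $\|f\|\lesssim u$, so (12) gives $\langle\gamma(h),Y_s\rangle=u+O(1/u)$. Consequently

$$|Y_s|^2=|Y_s-u\gamma(h)|^2+2u\langle\gamma(h),Y_s\rangle-u^2|\gamma(h)|^2=u^2+O(1).$$

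With a suitable constant $r$ in the definition of $S$, we have shown that

$$H_t\subset\{Y_s\in S\}\qquad\text{whenever }|t-s|\le\rho. \tag{13}$$

Let $G_1,\dots,G_K$ be the components of $Q$. Put $\delta=(\varepsilon'/K)^{1/d}$, with $\varepsilon'\in(0,1)$ to be chosen. For each $k$, Lemma 10 supplies fewer than $L$ centers $s$. For each such pair $(k,s)$, we construct a set $S_{k,s}\subset S$ with

$$mes(S_{k,s})\le u^{d-1}\delta^d,\qquad G_k(Y_s\in S\setminus S_{k,s})\lesssim1/\Psi_n(u,\delta). \tag{14}$$

If the law of $Y_s$ under $G_k$ is carried by a hyperplane, take the intersection of that hyperplane with $S$. Otherwise let $g$ be its density, and put

$$\lambda_0=\inf\{\lambda>0:mes(S\cap\{g>\lambda\})\le u^{d-1}\delta^d\},\qquad S_{k,s}=S\cap\{g>\lambda_0\}.$$

The volume bound in (14) follows by monotone convergence. For $0<\lambda<\lambda_0$, Lemma 12 applies to the convex set $\{g>\lambda\}$. Hence

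$$\int_{S\setminus S_{k,s}}g\ \le\int_0^{\lambda_0}mes(S\cap\{g>\lambda\})\,d\lambda\ \lesssim\frac1{\Psi_n(u,\delta)}\int_0^\infty mes\{g>\lambda\}\,d\lambda=\frac1{\Psi_n(u,\delta)} .$$

This proves (14).

Now define

$$B=H\setminus\bigcup_{(k,s)}\{Y_s\in S_{k,s}\}.$$

The standard normal density is $O(e^{-u^2/2})$ on $S$. By (14) and Lemma 9, the removed union has $P$-probability

$$O\big(KL\,u^{d-1}\delta^de^{-u^2/2}\big)=O(\varepsilon'w(b)),$$

with a constant independent of $\varepsilon'$. For a small fixed $\varepsilon'$, this and (7) give $P(B\mid A_b)\ge1-\varepsilon$.

Finally, fix $k$. The events $H_t$ with $G_k(H_t)<u^{-a}$ have total $G_k$-probability $O(u^{d-a})$. Every other $t\in\Gamma$ is within $\rho$ of one of the centers for $G_k$. By (13) and (14),

$$G_k(B)\lesssim u^{d-a}+L/\Psi_n(u,\delta)\lesssim1/\Psi_n(b,K^{-1/d}).$$

Averaging over $k$ with the mixture weights proves (3). ∎

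### 4.2 Proof of Theorem 4

Here we use $m=n+1$. Choose $\kappa_1\ge1$ so large that the $O(\delta^{-d})$ components number at most $K$. The hypothesis on $K$ gives $u\delta^{n+1}\lesssim1$. If $J\ge1$, then $\delta_J<2u^{-1/2}$. In either case $u\delta_J^{n+1}\lesssim1$.

We first record a Taylor estimate. Let $s,t\in U$ and $1\le k\le n$ satisfy $u|t-s|^{k+1}\lesssim1$, and put

$$X=\sum_{|\alpha|\le k}(t-s)^\alpha\partial^\alpha f(s)/\alpha! .$$

Then $X=f(t)+\eta(f)$ for a linear functional $\eta$ with $|\eta(h)|\lesssim\|h\|/u$. Under $P$ we have $Var(\eta(f))\lesssim u^{-2}$ and $Cov(f(t),\eta(f))=\eta(C(\cdot-t))$. Therefore

$$uX-\tfrac12u^2Var(X)=\tfrac12u^2+z_t+u\,\eta\big(f-uC(\cdot-t)\big)+O(1).$$

Since $\|f-uC(\cdot-t)\|\lesssim\xi_t+|z_t|/u$, it follows that

$$e^{-uX+u^2Var(X)/2}\le\Theta_t:=\exp\{-u^2/2-z_t+\kappa(\xi_t+|z_t|/u)\}. \tag{15}$$

Fix $t\in\Gamma$. Let $Q_j$ be the law generated at scale $j$. Let $s$ be a point of its net with $|t-s|\le\delta_j$, and let $G$ be the corresponding component. Its weight in $Q_j$ is $\gtrsim\delta_j^d$.

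*The scale $j=J$.* Put

$$X_\zeta=uf(s)+u\sum_{1\le|\alpha|\le n}\delta_J^{|\alpha|}\zeta_\alpha\partial^\alpha f(s).$$

By the Cameron–Martin formula, $dG/dP$ is the integral of $\exp\{X_\zeta-Var(X_\zeta)/2\}$ against the standard normal law of $\zeta$, where the variance is taken under $P$ with $\zeta$ fixed.

Restrict this integral to the box with center $\zeta^0_\alpha=(t-s)^\alpha/(\alpha!\,\delta_J^{|\alpha|})\in[-1,1]$ and half-widths $1/\max(1,u\delta_J^{|\alpha|})$. The normal density is bounded below on the box. The exponent is quadratic in $\zeta$, and $Var(X_\zeta-X_{\zeta^0})\lesssim1$ there. Its uniform average over the box is thus within $O(1)$ of its value at $\zeta^0$. Jensen's inequality and (15) with $k=n$ give

$$\frac{dP}{dG}\lesssim\Theta_t\,(u\delta_J)^d\prod_{i=2}^n\max(1,u\delta_J^i)^{m_i}.$$

*The scales $j<J$.* Suppose that $\xi_t+|z_t|\le u\delta_j$. From $f=f(t)C(\cdot-t)+g_t$ we get

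$$|f(s)-u|\lesssim u\delta_j^2,\qquad|\nabla f(s)|\lesssim u\delta_j .$$

So the $G$-density of $(f(s),\nabla f(s))$ at the observed value is $\gtrsim(u\delta_j^2)^{-1}(u\delta_j)^{-d}$. Under $P$ this vector is standard normal. For the Taylor polynomial $X$ with $k=1$, completing the square gives

$$\tfrac12\big(f(s)^2+|\nabla f(s)|^2\big)\ge uX-\tfrac12u^2Var(X).$$

Since $u\delta_j^2\le1$, (15) applies and yields $dP/dG\lesssim u\delta_j^2(u\delta_j)^d\,\Theta_t$.

*Combining the scales.* After dividing by the weight of $G$, both estimates take the form

$$dP/dQ_j\lesssim u^{d-1}\Psi_n(u,\delta_j)\,\Theta_t .$$

For a given path, let $j$ be the first index below $J$ with $u\delta_j\ge\xi_t+|z_t|$, and let $j=J$ if there is none. Since $u\delta\ge1$, we have $2^j\le2(\xi_t+|z_t|)$. Also $\Psi_n(u,\delta_j)\lesssim4^j\Psi_n(u,\delta)$, and $Q_j$ has weight at least $2^{-j-1}$ in $Q$. Hence, for every $t\in\Gamma$,

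$$\frac{dP}{dQ}\lesssim u^{d-1}\Psi_n(u,\delta)\,(\xi_t+|z_t|)^3\,\Theta_t .$$

On $E_t$ we have $(\xi_t+|z_t|)^3\Theta_t\lesssim e^{-u^2/2}e^{\lambda\xi_t^{3/2}+|z_t|/2}$ for a fixed $\lambda$. Lemma 9 now gives

$$E^QL_b^2\le\sum_{t\in\Gamma}E\Big[\frac{dP}{dQ};E_t\Big]\lesssim\Psi_n(u,\delta)\,u^{2d-2}e^{-u^2}\lesssim\Psi_n(b,K^{-1/d})\,w(b)^2.\qquad∎$$

### 4.3 Proof of Corollary 5 and Proposition 6

For the first assertion of the corollary, apply Theorems 2 and 4 with $d/(n+1)\le\theta$. This also gives sufficiency in (i)–(iii). Necessity in (i) and (ii) follows from Theorem 2 with $n=2$. Necessity in (iii) follows from

$$V_K(b)\gtrsim\Psi_n(b,K^{-1/d})\ge b^{n-1}K^{-n^2/d},$$

by taking $n$ large.

For (iv), put $\delta=K^{-1/d}$ and consider $K\Psi_2(b,\delta)$.

- For $\delta\le1/b$, it is at least $b^d$.
- For $1/b\le\delta\le b^{-1/2}$, it equals $b^2\delta^{2-d}$, which is monotone between the values $b^d$ and $b^{1+d/2}$.
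- For $\delta\ge b^{-1/2}$, it equals $b^{1+d/2}(b\delta^2)^{m_2-d/2}\ge b^{1+d/2}$.

Theorem 4 attains the two endpoint values up to constants, which proves (iv).

For the proposition, take $m=2$ and $B=H$. On $H_t$ we have $f(s)\le f(t)-cu|s-t|^2+\kappa|s-t|$ for $s\in U$. Thus

$$H\subset\{|\max_Uf-u|\le\kappa/u\}.$$

Let $\nu$ minimize $Var(\int f\,d\nu)$ over probability measures on $U$. The minimum $v$ is positive by C2, because the Fourier transform of $\nu$ is analytic and cannot vanish on a ball. Perturbing $\nu$ towards a point mass shows that $Cov(f(t),\int f\,d\nu)\ge v$ for all $t\in U$.

Hence $f=Z\phi+\tilde f$, where $Z=v^{-1/2}\int f\,d\nu$ is standard normal, $\tilde f$ is independent of $Z$, and the deterministic function $\phi$ is at least $\sqrt v$ on $U$. Given $\tilde f$ and any shift $h$, the variable $\max_U(f+h)$ increases in $Z$ with slope at least $\sqrt v$. So $P(f+h\in H)\lesssim1/u$, uniformly in $h$. Averaging over $h$ and using (7) completes the proof. ∎
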